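# THE SHARP ORDER OF SCALARIZED CONVEXITY FOR $C^{1,\alpha}$ VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n\ge1$, $m\ge2$, $0\le\alpha<1$ and $1<p<2$. We prove that there is a $C^{1,\alpha}$ function $f:\mathbb R^n\to\mathbb R^m$ which has, at every point $x$, a multiplier $\xi(x)$ with
$$\xi(x)\cdot[f(x+h)-f(x)-\nabla f(x)h]\ge\|h\|^p\quad\text{for small }h,$$
if and only if $p>2-\frac{(m-1)(1-\alpha)}{n+m-1}$. For $p>1+\alpha$ we also find the best bound on the Hausdorff dimension of the set of such points. The construction gives $C^1$ functions with two components whose parabolic second order derivative is empty at every point in every nonzero direction. Their gradients can have any prescribed concave modulus of continuity weaker than the Lipschitz one.

*2020 Mathematics Subject Classification:* 26B25, 49J52, 90C29, 28A78.
*Key words:* Vector convexity, Parabolic derivative, Strict minimizer, Second order contingent set.

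## Contents

1. Introduction
2. The Size of the Set of Points of Convexity
3. Vector Functions with Convexity of Order Less than Two Everywhere
4. Consequences for Convex Functions
5. Optimality Conditions

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be differentiable and put
$$R_f(x,h)=f(x+h)-f(x)-\nabla f(x)h.$$
Let $C\subset\mathbb R^m$ be a pointed closed convex cone, with dual cone $C^*$. The function $f$ is $C$-convex when $tf(x)+(1-t)f(y)-f(tx+(1-t)y)\in C$ for all $x,y$ and all $t\in(0,1)$. Equivalently, $\xi\cdot f$ is convex for every $\xi\in C^*$.

Extending a notion of Ben-Tal and Zowe [4], Cusano, Fini and La Torre [6] define the parabolic derivative $D^2f(x)(d,w)$ as the set of cluster points, for $t\downarrow0$, of
$$2t^{-2}\big[f(x+td+\tfrac12t^2w)-f(x)-t\nabla f(x)d\big].$$
They show that $D^2f(x)(d,0)\subset C$ for $C$-convex $f$ [6, Theorem 4.3], and they give a necessary optimality condition in terms of $D^2f$ and second order contingent sets [6, Theorem 5.2]. Such results are often stated for locally Lipschitz gradients (see [7, 8]). Without this assumption the sets involved can be empty, as is noted in [6]. We show that they can be empty at all points at once, and we determine how fast a scalarization of the quotient can then diverge.

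**Definition 1.1.** Let $p>1$. A point $x$ is a *strict local minimizer of order $p$* of a real function $F$ if $F(y)\ge F(x)+c\|y-x\|^p$ for some $c>0$ and all $y$ near $x$ (see [14]). We call $x$ a *point of convexity of order $p$* of $f$ if there is $\xi\in\mathbb R^m$ such that
$$\xi\cdot R_f(x,h)\ge\|h\|^p\quad\text{for all small }h.$$
The set of these points is denoted by $S_p(f)$.

The set $S_p(f)$ grows with $p$. We write $f\in C^{1,\alpha}$ if $\nabla f$ is $\alpha$-Hölder on bounded sets, with $C^{1,0}=C^1$. Unless stated otherwise, $m\ge2$ and $0\le\alpha<1$. We set
$$\ell=m-1,\qquad \delta=n(p-1)+\ell(p-1-\alpha),\qquad p_*=2-\frac{\ell(1-\alpha)}{n+\ell}.$$
Then $1+\alpha<p_*<2$, and $\delta-n$ has the sign of $p-p_*$.

For a scalar $C^1$ function and $p<2$, the set $S_p(f)$ is never the whole space (see Proposition 4.2). For vector functions we prove the following.

- If $1<p\le p_*$, then $S_p(f)$ is Lebesgue null for every $f\in C^{1,\alpha}$ (Corollary 2.2).
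- If $p_*<p<2$, then $S_p(f)=\mathbb R^n$ for some $f\in C^{1,\alpha}$. The multiplier can be taken continuous and uniformly close to a constant (Theorem 3.3).
- If $1+\alpha<p\le p_*$, the supremum of $\dim_HS_p(f)$ over $f\in C^{1,\alpha}$ is $\delta$ (Theorem 2.4).

For example, the threshold for $C^1$ functions $\mathbb R\to\mathbb R^2$ is $3/2$.

The closest earlier results known to us concern the exceptional set in Alexandrov's theorem [2]. Zamfirescu [15] and Adiprasito [1] study points of infinite curvature of typical convex surfaces. Buczolich and Seuret [5] obtain the sharp bound $N+p-2$ for the dimension of the set where a convex function of $N$ variables has pointwise Hölder exponent $p\in[1,2]$. That exponent reflects growth along one sequence of increments. Here growth is required for all small increments, at every point of a submanifold (see Theorem 4.3).

Our construction uses the idea of successive corrugations, due to Nash [12] and Kuiper [11]. In one variable it is related to Kozhevnikov's lacunary curves with infinite Lévy area [10]. The density argument that settles the case $p=p_*$ is of the kind used for Sard's theorem at critical smoothness [3].

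Three standard facts are needed, only for Theorem 2.4. In the first two, $Q\subset\mathbb R^n$ is compact and $0<s<1$.

- *Whitney extension* [13, Chapter VI]. Suppose that $u:Q\to\mathbb R$ and $z:Q\to\mathbb R^n$ satisfy $|u(x')-u(x)-z(x)\cdot(x'-x)|\le K\|x'-x\|^{1+s}$ and $\|z(x')-z(x)\|\le K\|x'-x\|^s$. Then $u$ has a $C^{1,s}$ extension with gradient $z$ on $Q$.
- *Regularized distance* [13, Chapter VI]. There is a function $\rho_Q$, comparable to $\operatorname{dist}(\cdot,Q)$ and smooth off $Q$, with $\nabla\rho_Q$ and $\rho_Q\nabla^2\rho_Q$ bounded. Hence $\rho_Q^{1+s}\in C^{1,s}$, and this function vanishes on $Q$ together with its gradient.
- *Self-similar sets* [9]. A nonempty compact set that is the disjoint union of $J$ similar copies of itself, of ratio $1/\Lambda$, has Hausdorff dimension $\log J/\log\Lambda$.

## 2. The Size of the Set of Points of Convexity

The upper bound does not need any smoothness of the first component.

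**Theorem 2.1.** *Let $u:\mathbb R^n\to\mathbb R$ be continuous, let $v:\mathbb R^n\to\mathbb R^\ell$ be of class $C^{1,\alpha}$, and let $1+\alpha<p<2$. For $\gamma=(z,\theta)\in\mathbb R^n\times\mathbb R^\ell$ put*
$$F_\gamma(y)=u(y)-z\cdot y-\theta\cdot v(y).$$
*The set of points that are strict local minimizers of order $p$ of some $F_\gamma$ has Hausdorff measure $\mathcal H^\delta$ equal to zero.*

*Proof.* Put $s=p-1\in(\alpha,1)$. Fix a closed ball $B$ and $c>0$. Let $\Gamma$ be the set of those $\gamma$ with $\|\gamma\|\le1/c$ for which some $x\in B$ satisfies
$$F_\gamma(y)\ge F_\gamma(x)+c\|y-x\|^p\qquad\forall y\in B.\tag{2.1}$$
This $x$ is unique, and we denote it by $\pi(\gamma)$. The set $\Gamma$ is compact. Countably many sets $\pi(\Gamma)$ cover the set in the statement, so it suffices to prove $\mathcal H^\delta(\pi(\Gamma))=0$.

Let $L$ be an $\alpha$-Hölder constant of $\nabla v$ on $B$ (a bound for its oscillation if $\alpha=0$). Take $\gamma,\gamma'\in\Gamma$, with $x=\pi(\gamma)$ and $x'=\pi(\gamma')$. Adding the two inequalities (2.1) gives
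$$2c\|x'-x\|^p\le(z'-z)\cdot(x'-x)+(\theta'-\theta)\cdot(v(x')-v(x)).$$
Hence, if $x$ and $x'$ lie within distance $\rho$ of $x_0\in B$,
$$2c\|x'-x\|^s\le\|z'-z+\nabla v(x_0)^T(\theta'-\theta)\|+L\rho^\alpha\|\theta'-\theta\|.\tag{2.2}$$

*Step 1: ellipsoids.* Let $\mathbb B$ be the closed unit ball of $\mathbb R^{n+\ell}$, and let $\mu$ be Lebesgue measure normalized by $\mu(\mathbb B)=1$. For $r>0$ and $\gamma\in\Gamma$ define
$$\Phi_\gamma(\zeta,\tau)=\gamma+\big(r^s\zeta-r^{s-\alpha}\nabla v(\pi(\gamma))^T\tau,\ r^{s-\alpha}\tau\big),\qquad E_\gamma=\Phi_\gamma(\mathbb B).$$
Then $\mu(E_\gamma)=r^\delta$. We claim that there is $K$, independent of $r$, such that:

(a) if $E_\gamma\cap E_{\gamma'}\ne\emptyset$, then $\|\pi(\gamma')-\pi(\gamma)\|\le Kr$;

(b) if $y,y'\in\mathbb B\cap\Phi_\gamma^{-1}(\Gamma)$, then $\|\pi(\Phi_\gamma(y'))-\pi(\Phi_\gamma(y))\|\le Kr\|y'-y\|^{1/s}$.

For (a), suppose $\Phi_\gamma(\zeta,\tau)=\Phi_{\gamma'}(\zeta',\tau')$, with both arguments in $\mathbb B$. Then $\theta'-\theta=r^{s-\alpha}(\tau-\tau')$ and
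$$z'-z+\nabla v(x)^T(\theta'-\theta)=r^s(\zeta-\zeta')+r^{s-\alpha}(\nabla v(x')-\nabla v(x))^T\tau'.$$
With $x_0=x$ and $\rho=\|x'-x\|$, inequality (2.2) yields $2c(\rho/r)^s\le2+3L(\rho/r)^\alpha$. Since $s>\alpha$, the ratio $\rho/r$ is bounded by a constant $K_0$.

For (b), note that $\Phi_\gamma(y)$ belongs both to $E_\gamma$ and to its own ellipsoid, and so does $\Phi_\gamma(y')$. By (a), their images under $\pi$ lie within $K_0r$ of $x_0=\pi(\gamma)$. For these two elements of $\Gamma$, the right side of (2.2) is therefore at most $(1+LK_0^\alpha)r^s\|y'-y\|$. This proves (b).

*Step 2: ellipsoids almost filled by $\Gamma$.* Fix an integer $N\ge2$ and put
$$\Gamma'=\{\gamma\in\Gamma:\mu(E_\gamma\setminus\Gamma)<N^{-n-\ell}r^\delta\},\qquad\eta=KN(3/N)^{1/s}.$$
Let $\gamma\in\Gamma'$. The set $Y=\mathbb B\cap\Phi_\gamma^{-1}(\Gamma)$ contains $0$ and meets every ball of radius $1/N$ contained in $\mathbb B$. Given $y\in Y$, put $y_0=0$ and $y_N=y$, and for $0<i<N$ choose $y_i\in Y$ within $1/N$ of $iy/N$. Consecutive points are at most $3/N$ apart. Summing (b) along this chain gives
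$$\|\pi(\gamma')-\pi(\gamma)\|\le\eta r\qquad\forall\gamma'\in E_\gamma\cap\Gamma.$$

Consider elements of $\Gamma'$ whose images under $\pi$ are more than $2\eta r$ apart. Their sets $E_\gamma\cap\Gamma$ are disjoint, and each has measure at least $r^\delta/2$. Taking a maximal such family, we cover $\pi(\Gamma')$ by at most $2\mu(\Gamma)r^{-\delta}$ balls of radius $2\eta r$.

*Step 3: the other ellipsoids.* The diameters of the $E_\gamma$ tend to zero uniformly as $r\downarrow0$. Since $\Gamma$ is compact, all the sets $E_\gamma\setminus\Gamma$ lie in a set of measure $\varepsilon(r)$, where $\varepsilon(r)\to0$. By (a) and the same maximality argument, $\pi(\Gamma\setminus\Gamma')$ is covered by at most $N^{n+\ell}\varepsilon(r)r^{-\delta}$ balls of radius $Kr$.

For the two covers together, the sum of the $\delta$-th powers of the diameters is at most
$$2\mu(\Gamma)(4\eta)^\delta+N^{n+\ell}\varepsilon(r)(2K)^\delta.$$
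Let $r\downarrow0$ and then $N\to\infty$. Since $s<1$ we have $\eta\to0$, and the result follows. $\square$

**Corollary 2.2.** *Let $f:\mathbb R^n\to\mathbb R^m$ be of class $C^{1,\alpha}$. Then $\mathcal H^\delta(S_p(f))=0$ for $1+\alpha<p<2$. In particular, $S_p(f)$ is Lebesgue null for $1<p\le p_*$.*

*Proof.* A multiplier at $x\in S_p(f)$ has a nonzero coordinate $\xi_j$. Dividing by $|\xi_j|$ shows that $x$ lies in the set of Theorem 2.1, with $u=\pm f_j$ and with $v$ formed by the other components. There are only $2m$ such choices. For the last assertion, use $S_p(f)\subset S_{p_*}(f)$ and the fact that $\delta=n$ at $p_*$. $\square$

To show that $\delta$ cannot be lowered, we need a computation with digit expansions.

**Lemma 2.3.** *Fix a dimension $\nu$, and let $\kappa\in(0,1/4)$ be small enough in terms of $\nu$. Let $N\ge1$ be an integer, $\eta=\kappa/N$ and $0<r,g\le\eta$. Given sequences $a_k\in[0,1)^\nu\cap N^{-1}\mathbb Z^\nu$ and $e_k\in\mathbb R^\nu$, $k\ge0$, with $\|e_k-a_k\|\le\eta$, put*
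$$X_k=\sum_{j\ge k}r^je_j,\qquad Z=\sum_{j\ge0}g^ja_j,\qquad Y=\sum_{j\ge0}g^j\big(a_j\cdot X_j-\tfrac12r^j\|a_j\|^2\big).$$
*Let primes refer to a second pair of sequences which agrees with the first at all indices below $k$. Then $E=Y'-Y-Z\cdot(X_0'-X_0)$ satisfies $|E|\le K(gr)^k$, with $K=K(\nu)$. If $a_k'\ne a_k$, then $E\ge(gr)^k/(4N^2)$.*

*Proof.* Put $t=\|a_k'-a_k\|$. All implied constants depend only on $\nu$. Since $X_j'-X_j=X_0'-X_0$ for $j\le k$, the terms of $E$ with $j<k$ vanish. The term with $j=k$ is
$$g^k\big[(a_k'-a_k)\cdot X_k'-\tfrac12r^k(\|a_k'\|^2-\|a_k\|^2)\big]=(gr)^k\big[\tfrac12t^2+O(\eta t)\big],$$
because $X_k'=r^k(a_k'+O(\eta))$. Also $\|X_0'-X_0\|=r^k(t+O(\eta))$, so the terms with $j>k$ sum to $(gr)^kO(\eta t+\eta^2)$. Both assertions follow, since $t\ne0$ implies $t\ge1/N$ and $\eta\le\kappa t$. $\square$

**Theorem 2.4.** *If $1+\alpha<p\le p_*$, the supremum of $\dim_HS_p(f)$ over all $f:\mathbb R^n\to\mathbb R^m$ of class $C^{1,\alpha}$ is $\delta$.*

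*Proof.* By Corollary 2.2, only the lower bound remains. Decreasing $p$ and increasing $\alpha$ slightly, we may assume $\alpha>0$ and $\delta<n$. Put $s=p-1$ and $\beta=s-\alpha$. Take $\kappa$ suitable for both $\nu=n$ and $\nu=\ell$. For large $\Lambda$ let
$$N_1=\lfloor\kappa\Lambda^s\rfloor,\qquad N_2=\lfloor\kappa\Lambda^\beta\rfloor,$$
$$G_1=[0,1)^n\cap N_1^{-1}\mathbb Z^n,\qquad G_2=[0,1)^\ell\cap N_2^{-1}\mathbb Z^\ell.$$

The set $G_2$ has at most $\Lambda^{\ell\beta}$ elements. We can therefore choose points $\chi(b)\in\mathbb R^n$, $b\in G_2$, of norm at most $\Lambda^{-s}$, whose mutual distances are at least $c_n\Lambda^{-s-\ell\beta/n}=c_n\Lambda^{-\delta/n}$. For large $\Lambda$, the mutual distances of the $N_1^nN_2^\ell$ points $a+\chi(b)$, with $(a,b)\in G_1\times G_2$, are then much larger than $1/\Lambda$.

To each sequence $(a_k,b_k)_{k\ge0}$ in $G_1\times G_2$ we apply Lemma 2.3 twice.

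- With digits $a_k$, $e_k=a_k+\chi(b_k)$, $r=\Lambda^{-1}$ and $g=\Lambda^{-s}$, we denote $(X_0,Z,Y,E)$ by $(x,z,u_1,E_1)$.
- With digits $b_k$, $e_k=b_k$, $r=\Lambda^{-1-\alpha}$ and $g=\Lambda^{-\beta}$, we denote them by $(v,\theta,u_2,E_2)$.

In both cases $gr=\Lambda^{-p}$. The point $x$ determines the sequence. These points form a self-similar set $Q$ with disjoint pieces, and
$$\dim_HQ=\frac{\log(N_1^nN_2^\ell)}{\log\Lambda}\to\delta\qquad(\Lambda\to\infty).$$
Fix $\Lambda$ and allow constants to depend on it. It remains to find $f$ with $Q\subset S_p(f)$.

If two sequences first differ at index $k$, then $\|x'-x\|$ is comparable to $\Lambda^{-k}$. We always have $E_2\ge0$: either the two sequences $(b_j)$ coincide, or Lemma 2.3 applies at their first difference. If $b_k\ne b_k'$, then $E_2\ge\Lambda^{-kp}/(4N_2^2)$ and $|E_1|\le K\Lambda^{-kp}$. Otherwise $a_k\ne a_k'$, and $E_1\ge\Lambda^{-kp}/(4N_1^2)$. So for a large $M$ and some $c>0$,
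$$E_1+ME_2\ge c\|x'-x\|^p.$$
Furthermore,
$$\|z'-z\|=O(\Lambda^{-ks}),\qquad\|v'-v\|+|u_2'-u_2|=O(\Lambda^{-k(1+\alpha)}).$$
By Whitney's theorem, $u_1$ has a $C^{1,s}$ extension with gradient $z$ on $Q$, while $u_2$ and $v$ have $C^{1,\alpha}$ extensions with zero gradient on $Q$. Put
$$f=\big(u_1+Mu_2+M'\rho_Q^{1+\alpha},\ v\big).$$

Take $x\in Q$ and $\xi=(1,-M\theta(x))$. For $\|y-x\|\le1$, let $x'$ be a point of $Q$ nearest to $y$, and let $t=\|y-x'\|\le1$. Passing from $x$ to $y$ through $x'$, we obtain
$$\xi\cdot R_f(x,y-x)\ge c\|x'-x\|^p-K'\|x'-x\|^st-K't^{1+\alpha}+M'\rho_Q(y)^{1+\alpha},$$
with $K'$ independent of $M'$. Use Young's inequality and $t^p\le t^{1+\alpha}$. For large $M'$ the right side is at least $\frac c2(\|x'-x\|^p+t^p)\ge\frac c4\|y-x\|^p$. Thus $x\in S_p(f)$. $\square$

## 3. Vector Functions with Convexity of Order Less than Two Everywhere

The last proof relies on the gaps of a Cantor set. To reach every point we use a different construction, built from a zigzag with rounded corners.

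**Lemma 3.1.** *For each $q\ge2$ there are functions $W,\Psi:\mathbb R\to\mathbb R$ with $q$-Lipschitz derivatives such that $|W|,|W'|,|\Psi|,|\Psi'|\le1$ and, for all $t,h\in\mathbb R$,*
$$\frac q4\big(W(t+h)-W(t)\big)^2+R_\Psi(t,h)\ge\frac1{64}\min\{qh^2,|h|\}-3\min\{h^2,|h|\}.\tag{3.1}$$

*Proof.* Consider the $4$-periodic function equal to $t$ on $[-1,1]$ and to $2-t$ on $[1,3]$. Let $W(t)$ be its mean over $[t-1/q,t+1/q]$. Then $|W''|=q$ within distance $1/q$ of the odd integers. Elsewhere $W''=0$ and $|W'|=1$.

Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''=|W''|-1$. The function $|W''|$ is even and $2$-periodic, with mean $1$. So $\Psi$ is even and $2$-periodic, and $-1\le\Psi'\le0$ on $[0,1]$. This gives the stated bounds.

For $|h|\ge1$, inequality (3.1) follows from $R_\Psi\ge-2|h|$. Let $0<|h|<1$ and put
$$G=R_\Psi(t,h)+\tfrac12h^2=\int|t+h-\tau|\,|W''(\tau)|\,d\tau\ge0,$$
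where the integral is over the segment joining $t$ and $t+h$. It suffices to show that $G$, or the first term in (3.1), is at least $\frac1{64}\min\{qh^2,|h|\}$.

Let $I$ be the segment joining $t$ and $t+\frac78h$, and let $V=\int_I|W''|$. If $V\ge\frac18\min\{q|h|,1\}$, we conclude from $G\ge|h|V/8$.

Otherwise $V<q|I|$, so $|W'|=1$ somewhere in $I$. Also $V<\frac18$, so on $I$ the derivative $W'$ has constant sign and modulus at least $\frac78$. Hence
$$|W(t+h)-W(t)|\ge\left(\tfrac{49}{64}-\tfrac18\right)|h|\ge\tfrac12|h|,$$
and the first term in (3.1) is at least $qh^2/16$. $\square$

We superpose rescaled copies of $W$, cycling through the $n$ variables and through the last $\ell$ components. Each copy increases the convexity in one variable by a factor of order $q$. In exchange, later changes in one coordinate of the multiplier must be smaller by a factor of order $q$. Condition (3.3) expresses this balance.

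**Proposition 3.2.** *Let $q\ge2$, and let $a_k,b_k,H_k>0$ satisfy, for all $k\ge1$,*
$$a_{k+1}\le2^{-10}a_k,\qquad b_{k+1}\le\tfrac12b_k,\qquad H_{k+1}\ge H_k,\tag{3.2}$$
$$2^{10}\,\frac{H_{k+n}}{H_k}\le q\le2^{-12}\,\frac{b_k}{b_{k+\ell}}.\tag{3.3}$$
*Put $\lambda_k=H_k/(a_kb_k)$. There exist a $C^1$ function $f=(u,v):\mathbb R^n\to\mathbb R\times\mathbb R^\ell$ with $v$ Lipschitz, a bounded continuous $\theta:\mathbb R^n\to\mathbb R^\ell$ and a constant $K$ such that, for all $x,h$ and $k$,*
$$\|\nabla f(x+h)-\nabla f(x)\|\le K\Big(\|h\|+\sum_{j\ge1}a_j\min\{1,\lambda_j\|h\|\}\Big),\tag{3.4}$$
$$R_u(x,h)-\theta(x)\cdot R_v(x,h)\ge\begin{cases}H_n\|h\|^2&\text{always},\\2^{-7}H_k\|h\|^2&\text{if }\lambda_{k+n}\|h\|\le1.\end{cases}\tag{3.5}$$

*Proof. Step 1: definition.* Let $i(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$. Write $j\prec k$ when $1\le j<k$ and $j\equiv k\pmod\ell$. Put
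$$w_k(x)=\frac{a_k}{\lambda_k}W(\lambda_kx_{i(k)}),\qquad\psi_k(x)=\frac{H_k}{\lambda_k^2}\Psi(\lambda_kx_{i(k)}),$$
$$T_k=\sum_{r\ge0}w_{k+r\ell},\qquad M_k=\frac{qH_k}{a_k^2},\qquad\tau_k=2M_kT_k.$$
By (3.2), the sequences $\lambda_k$ and $M_k$ increase, and
$$|T_k|\le\frac{2a_k}{\lambda_k},\qquad\|\nabla T_k\|\le2a_k,\qquad|\tau_k|\le4qb_k,\qquad\|\nabla\tau_k\|\le4qb_k\lambda_k.\tag{3.6}$$
For $j=1,\dots,\ell$ define
$$u=4H_n\|x\|^2+\sum_{k\ge1}(\psi_k+M_kT_k^2),\qquad v_j=T_j,\qquad\theta_j=\sum_{r\ge0}\tau_{j+r\ell}.$$
The $k$-th term of the series for $u$ is $O(a_kb_k/\lambda_k)$, and its gradient is $O(a_kb_k)$. Together with (3.6), this shows that $f\in C^1$, that $v$ is Lipschitz, and that $\theta$ is bounded and continuous.

*Step 2: regularity.* Since $\nabla(M_kT_k^2)=\tau_k\nabla T_k$, rearranging an absolutely convergent series gives
$$\nabla u=8H_nx+\sum_k(\nabla\psi_k+\sigma_k\nabla w_k),\qquad\sigma_k=\tau_k+\sum_{j\prec k}\tau_j.$$
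Here $|\sigma_k|\le8qb_1$ and $\|\nabla\sigma_k\|\le8qb_1\lambda_k$. Each of $\nabla w_k$, $\nabla\psi_k$ and $\sigma_k\nabla w_k$ is thus $O(a_k)$, with Lipschitz constant $O(a_k\lambda_k)$. This proves (3.4).

*Step 3: the remainder.* Fix $x$ and $h$. Write $\Delta T=T(x+h)-T(x)$ and omit the arguments of $R$. We have
$$R_{M_kT_k^2}=M_k(\Delta T_k)^2+\tau_k(x)R_{T_k}.$$
The component of $v$ whose index is congruent to $k$ modulo $\ell$ equals $T_k+\sum_{j\prec k}w_j$. So the terms $\tau_k(x)R_{T_k}$ cancel in $\mathcal R:=R_u-\theta(x)\cdot R_v$, and
$$\mathcal R=4H_n\|h\|^2+\sum_k\big[R_{\psi_k}+M_k(\Delta T_k)^2\big]-\sum_j\Big(\sum_{k\succ j}\tau_k(x)\Big)R_{w_j}.\tag{3.7}$$
All these series converge absolutely. Put $t_k=h_{i(k)}$ and
$$P_k=\min\{qH_kt_k^2,\ a_kb_k|t_k|\},\qquad L_k=\min\{H_kt_k^2,\ a_kb_k|t_k|\}.$$
Both sequences are summable.

Since $w_k=T_k-T_{k+\ell}$ and $M_k\le M_{k+\ell}$, we have
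$$\sum_kM_k(\Delta w_k)^2\le4\sum_kM_k(\Delta T_k)^2.$$
Apply (3.1) with increment $\lambda_kt_k$ and multiply by $H_k/\lambda_k^2$. As $H_k/\lambda_k=a_kb_k$, this gives
$$R_{\psi_k}+\tfrac14M_k(\Delta w_k)^2\ge2^{-6}P_k-3L_k.$$
Now $t_{k+n}=t_k$, so (3.2) and the first inequality in (3.3) imply $L_{k+n}\le2^{-10}P_k$. Also $L_1+\dots+L_n\le H_n\|h\|^2$. Therefore the first series in (3.7) is at least
$$(2^{-6}-3\cdot2^{-10})\sum_kP_k-3H_n\|h\|^2.$$

For the second series, the bound $|R_W(t,h')|\le2\min\{qh'^2,|h'|\}$ gives $|R_{w_j}|\le2P_j/b_j$. By (3.6) and the second inequality in (3.3),
$$\sum_{k\succ j}|\tau_k(x)|\le8qb_{j+\ell}\le2^{-9}b_j.$$
So this series has modulus at most $2^{-8}\sum_jP_j$. Altogether,
$$\mathcal R\ge H_n\|h\|^2+2^{-7}\sum_kP_k.$$

If $\lambda_{k+n}\|h\|\le1$, then $P_j\ge H_jt_j^2\ge H_kt_j^2$ for $k\le j<k+n$. These $n$ values of $t_j^2$ sum to $\|h\|^2$, which proves (3.5). $\square$

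Geometric sequences satisfy (3.3) throughout the range left open by Corollary 2.2.

**Theorem 3.3.** *Let $m\ge2$, $0\le\alpha<1$ and $p_*<p<2$. Let $\xi_0\in\mathbb R^m\setminus\{0\}$ and $\varepsilon>0$. There exist $f:\mathbb R^n\to\mathbb R^m$ of class $C^{1,\alpha}$ and a continuous $\xi:\mathbb R^n\to\mathbb R^m$ such that $\|\xi(x)-\xi_0\|\le\varepsilon$ and*
$$\xi(x)\cdot R_f(x,h)\ge\|h\|^p\qquad\forall x,h\in\mathbb R^n.$$

*Proof.* The inequality $p>p_*$ is equivalent to $n(2-p)<\ell(p-1-\alpha)$. Choose $\alpha'>\alpha$ such that $\beta=p-1-\alpha'$ satisfies $\ell\beta>n(2-p)$. Put
$$a_k=\Lambda^{-k\alpha'},\qquad b_k=\Lambda^{-k\beta},\qquad H_k=\Lambda^{k(2-p)},\qquad q=2^{10}\Lambda^{n(2-p)}.$$
For large $\Lambda$, conditions (3.2) and (3.3) hold, and $\lambda_k=\Lambda^k$. Since $0<\alpha'<1$, splitting the series in (3.4) where $\Lambda^j\|h\|$ passes $1$ shows that it is $O(\|h\|^{\alpha'})$. Hence $f\in C^{1,\alpha}$.

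If $\Lambda^{-k-n-1}<\|h\|\le\Lambda^{-k-n}$ for some $k\ge1$, then $H_k\ge(\Lambda^{n+1}\|h\|)^{p-2}$, and we use the second line of (3.5). If $\|h\|>\Lambda^{-n-1}$, we use the first line. In both cases
$$R_u(x,h)-\theta(x)\cdot R_v(x,h)\ge c\|h\|^p,\qquad c=2^{-7}\Lambda^{-(n+1)(2-p)}.\tag{3.8}$$

Finally, choose an invertible matrix $A$ with first column $\xi_0$. Replace $f$ by $c^{-1}(A^T)^{-1}(u,v/\eta)$ and take $\xi=A(1,-\eta\theta)$, with $\eta>0$ small. $\square$

With faster frequencies, the gradient comes arbitrarily close to being Lipschitz. By a *non-Lipschitz modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$.

**Theorem 3.4.** *Let $m\ge2$ and let $\omega$ be a non-Lipschitz modulus. There exist a $C^1$ function $f:\mathbb R^n\to\mathbb R^m$ and a bounded continuous $\xi:\mathbb R^n\to\mathbb R^m$ such that $\|\nabla f(x+h)-\nabla f(x)\|\le\omega(\|h\|)$ for all $x$ and $\|h\|\le1$, and*
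$$\lim_{h\to0}\ \inf_{x\in\mathbb R^n}\frac{\xi(x)\cdot R_f(x,h)}{\|h\|^2}=+\infty.\tag{3.9}$$

*Proof.* Take $H_k=2^k$, $q=2^{n+10}$ and $b_k=(2^{12}q)^{-k}$. Since $\lambda\omega(1/\lambda)\to\infty$, we can choose the $\lambda_k$ successively so large that $a_k=H_k/(b_k\lambda_k)$ satisfies (3.2) and $a_k\le2^{-k}\omega(1/\lambda_k)$. Apply Proposition 3.2 and put $\xi=(1,-\theta)$. Then (3.5) gives (3.9).

By concavity and monotonicity, $a_k\min\{1,\lambda_kt\}\le2^{-k}\omega(t)$, and $t\le\omega(t)/\omega(1)$ for $t\le1$. So by (3.4), a small positive multiple of $f$ has the required modulus. $\square$

## 4. Consequences for Convex Functions

We first show that the converse of [6, Theorem 4.3] can fail on every segment and for every cone at once. The functions of Theorems 3.3 and 3.4 both satisfy (3.9).

**Theorem 4.1.** *Let $f\in C^1$ satisfy (3.9). Then $D^2f(x)(d,w)=\emptyset$ for all $x,w$ and all $d\ne0$. For every pointed closed convex cone $C$ we have $D^2f(x)(d,0)\subset C$ for all $x,d$, but $f$ is $C$-convex on no nondegenerate segment.*

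*Proof.* With $h=td+\frac12t^2w$, the parabolic quotient equals $2t^{-2}R_f(x,h)+\nabla f(x)w$. If $d\ne0$, its scalar product with $\xi(x)$ tends to $+\infty$, so it has no cluster point. Moreover $D^2f(x)(0,0)=\{0\}$.

Suppose that $f$ is $C$-convex on $[x,x+d]$, with $d\ne0$. Since $C$ is closed and pointed, $C^*$ contains a basis of $\mathbb R^m$. The corresponding scalarizations of $t\mapsto f(x+td)$ are convex on $(0,1)$, so they have a common point $t$ of twice differentiability. Then $D^2f(x+td)(d,0)\ne\emptyset$, a contradiction. $\square$

The following elementary facts show that neither the modulus nor the number of components in Theorem 3.4 can be improved.

**Proposition 4.2.**

(i) *If $\nabla f$ is locally Lipschitz, every set $D^2f(x)(d,0)$ is nonempty. If all these sets lie in $C$, then $f$ is $C$-convex.*

(ii) *If $f:\mathbb R^n\to\mathbb R$ is of class $C^1$, then for every $d$ there is $x$ with $D^2f(x)(d,0)\ne\emptyset$. In particular, $S_p(f)\ne\mathbb R^n$ for $1<p<2$.*

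*Proof.* (i) The quotients are bounded, which gives the first assertion. The function $g(t)=f(x+td)$ has a locally Lipschitz derivative, and $g''(t)\in D^2f(x+td)(d,0)\subset C$ for almost every $t$. So $\xi\cdot g$ is convex for all $\xi\in C^*$.

(ii) Suppose not, and put $g(t)=f(td)$. For every $t$ we have $|R_g(t,h)|/h^2\to\infty$ as $h\downarrow0$, so $R_g(t,h)$ has constant sign for small $h>0$. The closed sets
$$\{t:\pm R_g(t,h)\ge0\text{ for }0<h\le1/k\},\qquad k\ge1,$$
therefore cover $\mathbb R$. By Baire's theorem, after changing the sign of $g$ if necessary, $R_g(t,h)/h^2\to+\infty$ for all $t$ in an open interval $J$.

Fix $t_0\in J$. For large $K$, the function $g(t)-K(t-t_0)^2$ has a local maximum in $J$. At that point $R_g(t,h)\le Kh^2$ for small $h$, a contradiction. The last assertion follows because $D^2f(x)(d,0)=\emptyset$ when $x\in S_p(f)$, $p<2$ and $d\neq0$. $\square$

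The threshold also determines which submanifolds can consist of points where a scalar convex function has growth of order $p<2$ in all directions.

**Theorem 4.3.** *Let $1\le n<N$, $0\le\alpha<1$ and $1<p<2$. The following are equivalent.*

(i) *There exist a convex function $g:\mathbb R^N\to\mathbb R$ and a nonempty $n$-dimensional $C^{1,\alpha}$ submanifold of $\mathbb R^N$, each point of which is a strict local minimizer of order $p$ of $g$ minus some linear function.*

(ii) $N(p-1)>n+\alpha(N-n)$.

*Proof.* With $\ell=N-n$, condition (ii) reads $p>p_*$.

Assume (i). In suitable coordinates, a piece of the submanifold is the graph over a ball of a $C^{1,\alpha}$ function $v$, which we may suppose defined on $\mathbb R^n$. Put $u(x)=g(x,v(x))$. If $p\le p_*$, each point of the ball is a strict local minimizer of order $p_*$ of some $F_\gamma$. This contradicts Theorem 2.1.

Assume (ii), and take $u,v,\theta$ as in (3.8). Put
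$$G(x)=(x,v(x)),\qquad\gamma(x)=\big(\nabla u(x)-\nabla v(x)^T\theta(x),\ \theta(x)\big).$$
Since $v$ is Lipschitz, (3.8) gives $c'>0$ such that
$$u(y)\ge u(x)+\gamma(x)\cdot(G(y)-G(x))+c'\|G(y)-G(x)\|^p\qquad\forall x,y.$$
Hence the finite convex function
$$g(\zeta)=\sup_{\|x\|\le1}\big\{u(x)+\gamma(x)\cdot(\zeta-G(x))+c'\|\zeta-G(x)\|^p\big\}$$
satisfies $g(G(x))=u(x)$ for $\|x\|\le1$. By the definition of $g$, the graph of $v$ over the open unit ball has the property in (i). $\square$

## 5. Optimality Conditions

Consider the minimization of a vector function over a set $X\subset\mathbb R^N$. The second order contingent set of $X$ at $y$ in the direction $d$ is
$$T^2(X,y,d)=\{w:\exists\,t_k\downarrow0,\ \exists\,w_k\to w\text{ with }y+t_kd+\tfrac12t_k^2w_k\in X\}.$$
The necessary conditions of [6, Theorem 5.2] are imposed for $w$ in $T^2(X,y,d)$ or in a subset of it. Two $C^1$ equality constraints with independent gradients can make them vacuous in all nonzero directions, at every feasible point and for every objective.

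**Theorem 5.1.** *Let $N\ge3$ and let $\omega$ be a non-Lipschitz modulus. There is a function $f:\mathbb R^{N-2}\to\mathbb R^2$, whose gradient has modulus $\omega$ at distances at most $1$, such that its graph $X$ satisfies*
$$T^2(X,y,d)=\emptyset\qquad\forall y\in X,\ \forall d\ne0.$$
*No graph of a scalar $C^1$ function, or of a function with locally Lipschitz gradient, has this property.*

*Proof.* Take $f$ from Theorem 3.4. Suppose that $T^2(X,y,d)\ne\emptyset$, where $y=(x,f(x))$ and $d=(d',d'')\ne0$. Then there are $t_k\downarrow0$ and $h_k=t_kd'+O(t_k^2)$ with
$$f(x+h_k)-f(x)=t_kd''+O(t_k^2).$$
It follows that $d''=\nabla f(x)d'$, so $d'\ne0$. Then $R_f(x,h_k)=O(\|h_k\|^2)$, contrary to (3.9).

For the last assertion, let $X$ be the graph of any differentiable $f$. If $l\in D^2f(x)(d',0)$, then
$$(0,l)\in T^2\big(X,(x,f(x)),(d',\nabla f(x)d')\big).$$
Now apply Proposition 4.2. $\square$

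Although the functions of Theorem 3.3 are $C$-convex on no segment, every point can be a global minimum point after a linear perturbation.

**Corollary 5.2.** *Let $C\subset\mathbb R^m$ be a pointed closed convex cone, with $m\ge2$, and let $p_*<p<2$. There exist $f\in C^{1,\alpha}$ and $c>0$ such that, for every $x$, the function $f_x(y)=f(y)-\nabla f(x)y$ satisfies*
$$\operatorname{dist}\big(f_x(y)-f_x(x),-C\big)\ge c\|y-x\|^p\qquad\forall y\in\mathbb R^n.$$

*Proof.* Apply Theorem 3.3 with $0\ne\xi_0\in\operatorname{int}C^*$ and with $\varepsilon$ so small that $\xi(x)\in C^*$ for all $x$. We have $f_x(y)-f_x(x)=R_f(x,y-x)$, and for every $e\in C$,
$$(\|\xi_0\|+\varepsilon)\,\|R_f(x,y-x)+e\|\ge\xi(x)\cdot R_f(x,y-x)\ge\|y-x\|^p.\qquad\square$$

**Remark 5.1.** The upper bounds of Section 2 use one multiplier at each point, independent of the increment. We do not claim that $p_*$ is the threshold for the weaker distance inequality of Corollary 5.2.
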